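# INVERTING THE DUAL REPRESENTATION OF THE RELIABILITY RATE FUNCTION FOR CHANNELS WITH TWO INPUTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The dual representation of the reliability rate function (the sphere-packing exponent) leads from a channel to its optimized Gallager function, and from there to the exponent. We show that for channels with two inputs both steps can be reversed. The optimized Gallager function of every such channel, symmetric or not, is concave. If the output alphabet is finite and the channel is neither useless nor noiseless, the exponent is analytic between rate zero and capacity. Its values on any interval of these rates then determine the channel within this class, up to relabelling and merging of letters. Both conclusions fail for three inputs, and concavity fails already for $3\times3$ channels.

**Key Words:** Duality; Entropy Constraints; Gallager Function; Reliability Rate Function; Binary-Input Channels; Inverse Problems.

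## 1. INTRODUCTION

Ben-Tal, Teboulle and Charnes (Ref. 1) developed a duality theory for entropy constrained programs and applied it to two functions studied by Blahut (Ref. 2). Let $J$ denote relative entropy. The first function is the error exponent function of two positive distributions $q_1,q_2$:

$$e(r)=\min\{J(q,q_2):J(q,q_1)\le r\}=\sup_{\delta\ge0}\Big\{-\delta r-(1+\delta)\log\sum_k q_{1k}^{\frac{\delta}{1+\delta}}q_{2k}^{\frac1{1+\delta}}\Big\}.\tag{1}$$

No information is lost in (1). The dual objective is concave, so it can be recovered from $e$ by a Legendre transformation. It contains the Hellinger transform of $(q_1,q_2)$, which determines the pair up to sufficiency (Torgersen (Ref. 3)).

The second function is the reliability rate function of a channel $P_{kj}=P(k|j)$. With $I(p,Q)$ denoting mutual information, it is

$$E(R)=\max_p\min\Big\{\sum_{j,k}p_jQ_{kj}\log\frac{Q_{kj}}{P_{kj}}:\ I(p,Q)\le R\Big\},\qquad R>0 .$$

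Its dual representation (Ref. 2, Theorem 18; Ref. 1, eq. (21)) is the double maximum

$$E(R)=\sup_{\delta\ge0}\max_p\{G(\delta,p)-\delta R\},\qquad G(\delta,p)=-\log\sum_k\Big(\sum_jp_jP_{kj}^{\frac1{1+\delta}}\Big)^{1+\delta}.\tag{2}$$

We write $G(\delta)=\max_pG(\delta,p)$ for the optimized Gallager function.

In Ref. 1, (2) is derived from (1). We ask whether it inherits the reversibility of (1). *Can $G$ be recovered from $E$, and can the channel be recovered from $G$?* The obstacle in both steps is that the optimal $p$ varies with $\delta$.

The function $G(\cdot,p)$ is concave for fixed $p$ (Gallager (Ref. 4)). Hence $G$ is concave whenever one $p$ is optimal for all $\delta$, as it is for symmetric channels. On the other hand, Gallager (Ref. 4, Fig. 5.6.5) gave a channel with six inputs and four outputs for which $G$ is not concave. Zhong, Alajaji and Campbell (Ref. 5) and Tauste Campo et al. (Ref. 6) showed that this defect is what separates the joint source-channel exponents of Gallager and Csiszár. Altuğ and Wagner (Ref. 7) proved differentiability of the exponent for a fixed input distribution, and use subgradients after maximizing over it. The extremal results for two inputs in Refs. 8 and 9 concern the uniform input. We know of no earlier result which settles either question for all channels with two inputs.

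Call a two-input channel *nontrivial* if its two output distributions are different and their supports intersect. This excludes only the useless and the noiseless channels. Call two channels *equivalent* if they become equal after deleting unused outputs, merging outputs $k$ whose vectors $(P_{kj})_j$ are proportional, and relabelling inputs and outputs. Alphabets are finite unless otherwise stated, $C$ is the capacity, and logarithms are natural. Our results are as follows.

(i) $G$ is concave for every two-input channel. For a nontrivial one and $0<R<C$, problem (2) has exactly one stationary point, and $E$ is analytic at $R$.

(ii) Two nontrivial two-input channels whose functions $E$ agree and are positive on an open interval are equivalent.

(iii) Both statements fail for three inputs. In particular, $G$ is concave for all channels with $n$ inputs and $m$ outputs if and only if $\min(n,m)\le2$.

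Section 2 proves a variance inequality, from which (i) is derived in Section 3. Statements (ii) and (iii) are proved in Sections 4 and 5.

## 2. A VARIANCE INEQUALITY FOR THE INFORMATION DENSITY

Let $X,Y$ be random variables with finitely many values. Put $\ell_j=\Pr(X=j\mid Y)/\Pr(X=j)$, and let $U=\log\ell_X$ be the information density. For $\delta>0$ and a function $h=h(X)$, define

$$\mathcal V(h)=\operatorname{Var}U+2\operatorname{Cov}(U,h)+\delta\operatorname{Var}\big(\mathbb E[U+h\mid Y]\big).\tag{3}$$

Up to a negative factor, this will be the second variation of $G(\delta,p)$.

Throughout this section $X\in\{0,1\}$, $\pi=\Pr(X=1)\in(0,1)$, $\operatorname{Var}U>0$, and

$$\mathbb E\,\ell_1^{1+\delta}=\mathbb E\,\ell_0^{1+\delta},\quad\text{that is,}\quad\mathbb E[e^{\delta U}\mid X=1]=\mathbb E[e^{\delta U}\mid X=0].\tag{4}$$

Write $\bar a=1-a$, $t=\Pr(X=1\mid Y)$ and $x=t-\pi$. Then $\ell_1=t/\pi$, $\ell_0=\bar t/\bar\pi$ and $\mathbb Ex=0$. The conditional mean and variance of $U$ given $Y$ are

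$$r=t\log\ell_1+\bar t\log\ell_0,\qquad v=t\bar tL^2,\qquad\text{where } L=\frac{dr}{dt}=\log\frac{\ell_1}{\ell_0},$$

with $v=0$ at $t=0,1$. Put

$$M=-\log\bar\pi,\quad N=-\log\pi,\quad r_j=\mathbb E[U\mid X=j],\quad I=\mathbb Er,\quad S=\mathbb Ex^2,$$

$$b=\operatorname{Cov}(U,X)=\pi\bar\pi(r_1-r_0)=\pi(r_1-I),\qquad c=\operatorname{Cov}(r,t).$$

Both $I$ and $S$ are positive. Our aim is the inequality

$$b^2/\delta+2bc<S\operatorname{Var}U.\tag{5}$$

It is obvious if $b=0$, and exchanging the values of $X$ changes the signs of both $b$ and $c$. *We therefore assume $b>0$ in the three lemmas below.*

With $T=\pi+zx$, define the following functions of $t\in[0,1]$:

$$\kappa_1=\int_0^1\frac{1-z}{T}\,dz,\quad\kappa_0=\int_0^1\frac{1-z}{\bar T}\,dz,\quad\kappa=\kappa_0+\kappa_1,\quad\beta=\bar\pi\kappa_1-\pi\kappa_0 .$$

Taylor's formula gives $x^2\kappa_1=t\log\ell_1-x$ and $x^2\kappa_0=\bar t\log\ell_0+x$. Hence

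$$r=x^2\kappa,\qquad b=\mathbb E\,x^2\beta,\qquad c=\mathbb E\,x^3\kappa.\tag{6}$$

Both $\kappa_0$ and $\kappa_1$ are convex. The first increases and the second decreases, so $\beta$ decreases. The function $x\kappa=r/x$ increases, because $r$ is convex. We have

$$\beta(0)=\frac{1-M}{\pi},\quad\beta(\pi)=\frac{\bar\pi-\pi}{2\pi\bar\pi},\quad\kappa(0)=\frac M{\pi^2},\quad\kappa(1)=\frac N{\bar\pi^2}.$$

In particular, $b>0$ forces $M<1$. Note also that $U\le M$ when $X=0$.

**Lemma 2.1** *Inequality (5) holds if $\delta\le1$ or $\pi\ge1/2$.*

**Proof:** Let $d=\min(\delta,1)$. Then $\mathbb E[e^{dU}|X=1]\le\mathbb E[e^{dU}|X=0]$. For $\delta\le1$ this is (4). Otherwise $\pi\ge1/2$, and it reads $1+S/\pi^2\le1+S/\bar\pi^2$.

As in Bennett (Ref. 10), we use the increasing function $g(s)=(e^s-1-s)/s^2$. Since $r_0\ge0$, we have $d(U-r_0)\le M$ when $X=0$. Jensen's inequality now gives

$$r_1-r_0\le\frac1d\log\mathbb E[e^{d(U-r_0)}\mid X=0]\le d\,g(M)\operatorname{Var}(U\mid X=0).$$

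Thus $b/d\le\pi g(M)\operatorname{Var}U$. The left side of (5) is at most $(b/d)(b+2dc)$. By (6), it suffices to show that

$$g(M)\,\pi(\beta+2d\,x\kappa)<1\qquad(0\le t\le1).$$

For $t\le\pi$ the left side is at most $g(1)(1-M)<1$. For $t\ge\pi$, monotonicity of $\beta$ and $x\kappa$ bounds it by $g(M)w$, where

$$w=\big(\tfrac12-\pi+2\pi N\big)/\bar\pi .$$

If $\pi\le1/2$, then $g(M)\le g(\log2)<2/3$. Also $w\le3/2$, because the maximum of $\pi(\frac12+2N)$ over $\pi$ is $2e^{-3/4}<1$.

If $\pi\ge1/2$, then $w\le2\log2$. Indeed, the concave function $\frac12-\pi+2\pi N-2\bar\pi\log2$ vanishes at $\pi=1/2$ and has slope $4\log2-3<0$ there. Hence $g(M)w\le2(e-2)\log2<0.996$. □

**Lemma 2.2** *Inequality (5) holds if $\delta>1$ and $2/5\le\pi<1/2$.*

**Proof:** Put $\theta=\bar\pi-\pi\in(0,\frac15]$, $u=b/I$ and $y=c/I$. We may assume $u+2y>0$, since otherwise the left side of (5) is negative. The convex function $-s^{-2}\log(1-s)$ is below $3.2$ at $s=2/5$ and $s=3/5$. Hence $\kappa\le\max\{\kappa(0),\kappa(1)\}\le3.2$, and $I\le3.2S$. It remains to prove

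$$3.2\,u(u+2y)<\operatorname{Var}U/I.\tag{7}$$

*Step 1: bounds for $u$ and $y$.* We have $\beta=\kappa\cdot(\theta-x\zeta)$, where $\zeta$ is the mean of $z$ under the density on $[0,1]$ proportional to $(1-z)/(T\bar T)$. Both $(1-z)/T$ and $(1-z)/\bar T$ are nonincreasing in $z$, and so is one of $1/T$, $1/\bar T$. The density is therefore nonincreasing, and $\zeta\le1/2$.

The function $w(z)=1/(T\bar T)$ is convex, with $w\ge4$ and $w(0)\le25/6$. Its running maximum $w^*$ is thus a nondecreasing function with $w\le w^*\le\frac{25}{24}w$. By Chebyshev's integral inequality, the density proportional to $(1-z)w^*$ has mean at least $1/3$. Hence $\zeta\ge8/25$.

It follows that $-x\zeta\le\pi/2$ and $x(\frac25-\zeta)\le\frac1{20}$ for all $t$. Since $u$ and $y$ are the averages of $\theta-x\zeta$ and $x$ with weight $r$, we get

$$\pi+u\le\theta+\tfrac32\pi\le\tfrac45,\qquad y\le y_1:=\tfrac52\big(\theta+\tfrac1{20}-u\big).\tag{8}$$

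*Step 2: a bound for the variance.* Let $H=-t\log t-\bar t\log\bar t$. We claim that $v\ge rH$. This is clear at $t=0,1$. For other $t$, the inequality $-s\log s\le1-s$ gives

$$\frac H{t\bar t}\le2+\log\frac1{t\bar t}\le2+\log4+\Big|\log\frac t{\bar t}\Big|\le 2+\log 6+|L|<4+|L|.$$

Moreover $r\le N<1$, and $r\le L^2/8$ because $r''\ge4$ and $\min r=0$. The bound $L^2/8$ proves the claim when $|L|\le4$, and the bound $1$ proves it when $|L|\ge4$.

Since $r+H=M+(N-M)t$, we obtain

$$\operatorname{Var}U=\mathbb E(v+r^2)-I^2\ge I\,\{M-I+(N-M)(\pi+y)\}.$$

Here $\pi+y=\mathbb E(tr)/I\ge0$ and $N-M\ge2\theta$. By (4) and Jensen's inequality, $r_1\le M$, that is, $I(1+u/\pi)\le M$. Using (8) and $M=\log2-\log(1+\theta)\ge0.69-\theta$, we find

$$M-I\ge\frac{Mu}{\pi+u}\ge(0.86-1.25\theta)u .$$

*Step 3.* Inequality (7) now follows if

$$D(y):=(0.86-1.25\theta)u+2\theta(\pi+y)-3.2u(u+2y)>0\quad\text{for }-u/2\le y\le y_1 .$$

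The function $D$ is affine, and $D(-u/2)>0$ because $u\le2/5$. At the other endpoint, $\theta\le1/5$ gives

$$D(y_1)=12.8u^2+(0.06-22.25\theta)u+4\theta^2+1.25\theta\ \ge\ 12.8u^2-22\theta u+10.25\theta^2 .$$

The last form is positive definite, since $22^2<4(12.8)(10.25)$. □

**Lemma 2.3** *Inequality (5) holds if $\delta>1$ and $\pi<2/5$.*

**Proof:** Put $\lambda=\bar\pi/\pi>3/2$ and $\Lambda=1/\bar\pi=1+1/\lambda<5/3$.

*Step 1: consequences of (4).* Define the increasing function

$$\psi(\ell)=\int_0^1(1-z)\big(1+z(\ell-1)\big)^{\delta-1}dz=\frac{\ell^{1+\delta}-1-(1+\delta)(\ell-1)}{\delta(1+\delta)(\ell-1)^2}.$$

Condition (4) says that $\mathbb E\,x^2K=0$, where $K=\lambda^2\psi(\ell_1)-\psi(\ell_0)$. As $K$ increases with $t$, we must have $K(0)\le0$, which is the inequality $\Lambda^\delta\ge1+\delta$. Since $(1+\delta)^{1/\delta}$ decreases and $\Lambda<\sqrt3$, this gives $\delta>2$. Hence $\psi$ is convex. Also $e^{\delta/\lambda}\ge\Lambda^\delta>3$, so $\delta>\lambda$.

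Let $\Gamma=\psi(\Lambda)-\psi(0)>0$. Then $K\ge-\Gamma$ for $t<\pi$, and $K\ge0$ for $t\ge\pi$.

Suppose that $t>1/\lambda$, so that $\ell_1>\Lambda$ and $1-\ell_0>\lambda^{-2}$. Convexity of $\psi$ gives $\psi(\ell_1)-\psi(0)\ge\lambda t\,\Gamma$. The function $(1-\ell)^2\psi(\ell)$ is convex and vanishes at $1$, so $\psi(\ell_0)\le\psi(0)/(1-\ell_0)\le\lambda^2\psi(0)$. Thus $K\ge\lambda^3t\,\Gamma$ for such $t$, and we conclude that

$$\lambda^3\,\mathbb E[x^2t;\ t>1/\lambda]\le\mathbb E[x^2;\ t<\pi].\tag{9}$$

*Step 2: three pointwise bounds.* Since $\beta=\bar\pi\kappa-\kappa_0$ and $\lambda x=\lambda t-\bar\pi$, we have

$$b+\lambda c=\mathbb E\,x^2(\lambda t\kappa-\kappa_0).\tag{10}$$

(a) *If $t\le1/\lambda$, then $\lambda tr\le|x|\sqrt{\lambda v}$.* The cases $t=0,\pi$ are trivial. Otherwise the claim is $\lambda t\mu^2\le\bar t$, where $\mu=r/(xL)$ is the mean of $1-z$ under the density proportional to $1/(T\bar T)$. For $t<\pi$ it follows from $\lambda t\le\bar\pi\le\bar t$.

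For $\pi<t\le1/\lambda$ we have $x/\pi<2/3$, so $(1+\frac23z)/(T\bar T)$ is increasing in $z$. Therefore $\mu$ is at most the mean of $1-z$ under the density proportional to $1/(1+\frac23z)$. That mean is $\frac52-1/\log\frac53<0.55$. Hence $\lambda t\mu^2<1/3<\bar t$.

(b) *For all $t$, $\kappa_0\ge\gamma:=3(1+\lambda)/(6\lambda+2)$.* By Jensen's inequality,

$$\kappa_0(0)=\int_0^1\frac{s\,ds}{1-\pi s}\ge\frac{1/2}{1-2\pi/3}=\gamma.$$

(c) *If $t\ge\pi$, then $\lambda\kappa-\kappa_0\le\lambda^3\gamma$.* The function $\lambda\kappa_1+(\lambda-1)\kappa_0$ is convex, so only $t=1$ and $t=\pi$ need checking. After multiplication by $2\lambda/(1+\lambda)$, these two values and the bound $\lambda^3\gamma$ become the three members of

$$2(1+\lambda)\log(1+\lambda)-2\ \le\ \lambda^2+\lambda-1\ \le\ \frac{3\lambda^4}{3\lambda+1}.$$

To verify this chain, consider

$$\lambda^2+\lambda+1-2(1+\lambda)\log(1+\lambda)\qquad\text{and}\qquad3\lambda^4-3\lambda^3-4\lambda^2+2\lambda+1.$$

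Both are convex for $\lambda\ge3/2$. At $\lambda=3/2$ their values are $0.168\ldots$ and $1/16$, and their derivatives are $0.167\ldots$ and $41/4$. So both are positive.

*Step 3.* In (10), use (a) for $t\le1/\lambda$, (b) for $t<\pi$, and (c) for $t>1/\lambda$, where $\lambda t\kappa-\kappa_0\le t(\lambda\kappa-\kappa_0)$. With (9), the Cauchy–Schwarz inequality and $\mathbb Ev\le\operatorname{Var}U$, this yields

$$b+\lambda c\le\mathbb E|x|\sqrt{\lambda v}-\gamma\,\mathbb E[x^2;t<\pi]+\gamma\lambda^3\,\mathbb E[x^2t;t>1/\lambda]\le\sqrt{\lambda S\operatorname{Var}U}.$$

Since $\delta>\lambda$, the left side of (5) is smaller than $b^2/\lambda+2bc$. This number is negative if $b+\lambda c\le0$. Otherwise it is at most $(b+\lambda c)^2/\lambda\le S\operatorname{Var}U$. □

**Theorem 2.1** *If $X$ is binary, $\operatorname{Var}U>0$ and (4) holds, then $\mathcal V(h)>0$ for every $h$.*

**Proof:** The three lemmas cover all $(\delta,\pi)$, so (5) holds. Up to an additive constant, $h=-\eta X$ with $\eta\in\mathbb R$. By the Cauchy–Schwarz inequality,

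$$\mathcal V(h)=\operatorname{Var}U-2\eta b+\delta\operatorname{Var}(r-\eta t)\ge\operatorname{Var}U-2\eta b+\delta(c-\eta S)^2/S .$$

The minimum of the right side over $\eta$ is $\operatorname{Var}U-(b^2/\delta+2bc)/S>0$. □

## 3. AN APPLICATION TO THE RELIABILITY RATE FUNCTION

We first connect (3) with problem (2), for any number of inputs. Unused outputs are deleted. Given $\delta>0$ and a positive distribution $p$, put

$$\alpha=\frac1{1+\delta},\qquad Z_k=\sum_jp_jP_{kj}^\alpha,\qquad q_k=e^{G(\delta,p)}Z_k^{1+\delta},$$

and define a pair $(X,Y)$ by

$$\Pr(X=j,Y=k)=q_k\,p_jP_{kj}^\alpha/Z_k.\tag{11}$$

The first assertion below is Gallager's optimality condition (Ref. 4).

**Lemma 3.1** *The distribution $p$ maximizes $G(\delta,\cdot)$ if and only if $X$ has law $p$. In that case:*

*(a) $\mathbb E\,\ell_j^{1+\delta}$ does not depend on $j$.*

*(b) Given $h$, let $p(s)$ be the distribution with $p_j(s)\propto p_je^{-sh_j/(1+\delta+s)}$, and let $\varphi(s)=G(\delta+s,p(s))$. Then $\varphi'(0)=\mathbb EU$ and $\varphi''(0)=-\alpha\mathcal V(h)$.*

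**Proof:** The function $\sum_kZ_k^{1+\delta}$ is convex in $p$. Its partial derivatives are proportional to $\Pr(X=j)/p_j$, which gives the first assertion. At an optimum $\ell_j=P_{kj}^\alpha/Z_k$ on $\{Y=k\}$. Hence $\mathbb E\,\ell_j^{1+\delta}=e^{G(\delta)}\sum_kP_{kj}=e^{G(\delta)}$, which is (a).

For (b), put $\rho=1+\delta+s$. Then $-\varphi=\log\sum_ke^{f_k}-f$, where

$$f_k(s)=\rho\log\sum_jp_jP_{kj}^{1/\rho}e^{-sh_j/\rho},\qquad f(s)=\rho\log\sum_jp_je^{-sh_j/\rho}.$$

Differentiation at $s=0$ gives

$$f_k'=-\mathbb E[U+h|Y=k],\quad f_k''=\alpha\operatorname{Var}(U+h|Y=k),\quad f'=-\mathbb Eh,\quad f''=\alpha\operatorname{Var}h.$$

Therefore $\varphi'(0)=\mathbb EU$ and

$$-\varphi''(0)=\alpha\,\mathbb E\operatorname{Var}(U+h|Y)+\operatorname{Var}\mathbb E[U+h|Y]-\alpha\operatorname{Var}h.$$

By the law of total variance, this equals $\alpha\mathcal V(h)$. □

For two inputs we also need the range $-1<\delta<0$, familiar from Arimoto's converse (Ref. 11). For $\rho>0$ let

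$$F(\rho,\pi)=\sum_k\big(\pi P_{k1}^{1/\rho}+\bar\pi P_{k0}^{1/\rho}\big)^\rho .$$

**Lemma 3.2** *For a nontrivial two-input channel there is an analytic function $\pi:(0,\infty)\to(0,1)$ such that $\pi(\rho)$ is the unique minimizer of $F(\rho,\cdot)$ for $\rho>1$ and its unique maximizer for $\rho<1$. Thus $F(\rho):=F(\rho,\pi(\rho))$ is analytic on $(0,\infty)$, and $G(\delta)=-\log F(1+\delta)$. Moreover, $G'(0)=C$.*

**Proof:** Since $F(1,\pi)=1$, the quotient $(1-F)/(\rho-1)$ is analytic on $(0,\infty)\times(0,1)$. At $\rho=1$ it is the mutual information. It tends to zero as $\pi\to0$ or $1$, and its second derivative in $\pi$ is

$$-\rho\sum_k\big(\pi P_{k1}^{1/\rho}+\bar\pi P_{k0}^{1/\rho}\big)^{\rho-2}\big(P_{k1}^{1/\rho}-P_{k0}^{1/\rho}\big)^2<0.$$

So it has a unique maximizer, which is interior, and analytic by the implicit function theorem. Its maximum at $\rho=1$ is $C$. □

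**Theorem 3.1** *For a nontrivial two-input channel:*

*(a) $G''(\delta)<0$ for all $\delta>0$.*

*(b) For $0<R<C$, the function $G(\delta,p)-\delta R$ has exactly one stationary point with $\delta>0$ and $p$ positive, and this point solves (2).*

*(c) $E$ is analytic on $(0,C)$ with $E''>0$, and*

$$G(\delta)=\min_{0<R<C}\{E(R)+\delta R\}\qquad(\delta>0).$$

**Proof:** (a) Form (11) with the optimal $p$. We first check that $U$ is not constant. Some output is reached from both inputs. If $U$ were constant, $\ell_0$ and $\ell_1$ would be equal at that output, and hence equal to $1$. Then $U\equiv0$, which forces $P_{k0}=P_{k1}$ for all $k$, a contradiction.

Choose $h$ so that the curve $p(s)$ of Lemma 3.1 has the same derivative at $0$ as the curve of optimal inputs. Since $G(\delta,\cdot)$ is stationary at $p$, the second derivatives of $G$ along the two curves agree. Thus $G''(\delta)=-\alpha\mathcal V(h)$. This is negative by Lemma 3.1(a) and Theorem 2.1.

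(b), (c) We have $0\le G\le-\log\sum_k\min_jP_{kj}<\infty$. So $G'$ decreases strictly from $C$ to $0$. By convexity of $F(1+\delta,\cdot)$, stationarity in $p$ means that $p$ is optimal. Stationarity in $\delta$ then means $G'(\delta)=R$. This equation has a unique solution $\delta(R)$, which is analytic with $\delta'(R)<0$. Hence

$$E(R)=G(\delta(R))-R\,\delta(R),\qquad E'(R)=-\delta(R),\tag{12}$$

and the assertions follow. □

**Corollary 3.1** *$G$ is concave on $[0,\infty)$ for every channel matrix of rank at most two. It is also concave for every two-input channel on an arbitrary measurable output space, with the sum over $k$ in (2) replaced by an integral.*

**Proof:** The trivial two-input channels have $G=0$ or $G=\delta\log2$. If the rank is at most two, the output distributions lie on a segment whose endpoints belong to two inputs. By concavity of $s^\alpha$, replacing any other input by the corresponding mixture of these two does not decrease $G(\delta,p)$. So $G$ is that of a two-input channel.

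For two densities $a_0,a_1$, quantize the output by dividing the range $[0,1]$ of $a_1/(a_0+a_1)$ into short intervals. The function $(\pi s^\alpha+\bar\pi\bar s^\alpha)^{1/\alpha}$ is uniformly continuous in $(\pi,s)\in[0,1]^2$. Hence the quantized functions $F(1+\delta,\cdot)$, which are all at least $2^{-\delta}$, converge uniformly to the unquantized one. So $G$ is a pointwise limit of concave functions. □

**Remark 3.1** The critical rate is the least rate at which $E$ equals the random coding exponent $\max_{0\le\delta\le1}\{G(\delta)-\delta R\}$. For a nontrivial two-input channel it equals $G'(1)$, by Theorem 3.1. The uniform input is optimal at $\delta=1$, because $F(2,\pi)=1-2\pi\bar\pi(1-\sum_k\sqrt{P_{k0}P_{k1}})$. By Lemma 3.1, the critical rate is therefore the mutual information of the joint law proportional to $\sqrt{P_{kj}}\,(\sqrt{P_{k0}}+\sqrt{P_{k1}})$.

**Remark 3.2** Suppose that a nonuniform memoryless source of entropy $H_0$ is sent over a nontrivial two-input channel at $\tau$ letters per channel use, with $\tau H_0<C$. Gallager's exponent is $\max_{0\le\delta\le1}\{G(\delta)-\tau E_s(\delta)\}$, where $E_s$ is his source function. Csiszár's random coding exponent is the same expression with $G$ replaced by its concave hull on $[0,1]$ (Ref. 5, Theorem 1). By Theorem 3.1 the two coincide. Thus the two codeword distributions used in Ref. 6 can be replaced by one for these channels.

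## 4. RECOVERY OF THE CHANNEL

**Theorem 4.1** *Let $P$ and $\tilde P$ be nontrivial two-input channels with finite output alphabets. If their reliability rate functions agree and are positive on a nonempty open interval, then $P$ and $\tilde P$ are equivalent.*

**Proof:** By (12), $G$ and $\tilde G$ agree on an interval. By Lemma 3.2, $F(\rho)=\tilde F(\rho)$ for all $\rho>0$. We shall recover the channel from the behaviour of $F$ as $\rho\downarrow0$.

Write $\varepsilon$ for any quantity that is $O(e^{-a/\rho})$ for some $a>0$. We use repeatedly that a function which is analytic at $\rho=0$ and of this order vanishes identically.

For $\omega\in(0,\infty]$, let $A_\omega$ be the sum of $P_{k1}$ over the outputs with $\log(P_{k1}/P_{k0})=\omega$. Define $B_\omega$ in the same way with the inputs exchanged. Let $A,B>0$ be the totals of these numbers, and let $c_0$ be the sum of $P_{k1}$ over the outputs with $P_{k1}=P_{k0}$. In each channel, label the inputs so that $A\ge B$.

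Let $\Omega$ be the set of finite $\omega$ that occur in either channel, and put $m=(A_\omega,B_\omega)_{\omega\in\Omega}$. The data $(c_0,A,B,m)$ determine the channel up to equivalence. With $z_\omega=e^{-\omega/\rho}$, we have

$$F(\rho,\pi)=c_0+\rho\,\{F_0(\pi)+H(m;\pi)\},$$

where

$$F_0(\pi)=\frac{A\pi^\rho+B\bar\pi^\rho}{\rho},\qquad H(m;\pi)=\sum_{\omega\in\Omega}\big(A_\omega f_\omega(\pi)+B_\omega f_\omega(\bar\pi)\big),$$

$$f_\omega(\pi)=\int_0^{z_\omega}\bar\pi(\pi+\bar\pi s)^{\rho-1}ds=z_\omega\big(\bar\pi\pi^{\rho-1}+\varepsilon\big).$$

The last estimate holds, together with two derivatives in $\pi$, on compact subsets of $(0,1)$.

The maximizer $\pi_0$ of $F_0$ satisfies $\pi_0/\bar\pi_0=(A/B)^{1/(1-\rho)}$. Fix a compact interval $\Delta\subset(0,1)$ centred at $A/(A+B)$. Let $m$ range over a bounded set of real vectors, with arbitrary signs allowed. For small $\rho$, the function $F_0+H(m;\cdot)$ is uniformly strongly concave on $\Delta$ and has an interior maximizer $\pi_m=\pi_0+\varepsilon$. Let $\Phi(m)$ be its maximum.

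For the vector $m$ of the channel, $F(\rho,\cdot)$ is concave on $[0,1]$, so $F(\rho)=c_0+\rho\Phi(m)$. Since $H$ is linear in $m$, implicit differentiation gives

$$D\Phi(m)[u]=H(u;\pi_m),\qquad D^2\Phi(m)[u,w]=-\frac{H'(u;\pi_m)\,H'(w;\pi_m)}{F_0''(\pi_m)+H''(m;\pi_m)},\tag{13}$$

where primes denote derivatives in $\pi$.

*Step 1: the totals.* With $s=1/(1-\rho)$, we have $F(\rho)=c_0+(A^s+B^s)^{1/s}+\varepsilon$. The main terms for the two channels therefore agree near $s=1$, and by analyticity for all $s>0$.

As $s\to\infty$, the main term tends to $c_0+A$. Its excess over this limit is asymptotic to $(A/s)\log(1+(B/A)^s)$. The $s$-th root of the excess determines $B/A$, and the excess then determines $A$. Thus $c_0,A,B$ are common to both channels. So is the function $\Phi$, and $\Phi(m)=\Phi(\tilde m)$ for all small $\rho$.

*Step 2: the case $A>B$.* For a nonzero vector $u=(u^A_\omega,u^B_\omega)$, call the least $\omega$ with a nonzero entry its *order*. If $u$ has order $\omega$, integrating the first formula in (13) gives, for any fixed $m'$,

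$$\Phi(m'+u)-\Phi(m')=z_\omega\big(u^A_\omega\,\bar\pi_0\pi_0^{\rho-1}+u^B_\omega\,\pi_0\bar\pi_0^{\rho-1}+\varepsilon\big).\tag{14}$$

If $u=m-\tilde m$ were nonzero, we would get $u^A_\omega+u^B_\omega(A/B)^{(2-\rho)/(1-\rho)}\equiv0$. For $A>B$ this forces $u^A_\omega=u^B_\omega=0$, a contradiction. So $m=\tilde m$.

*Step 3: the case $A=B$.* Now $\pi_0=1/2$, and the leading term of (14) detects only $u^A_\omega+u^B_\omega$. Write $m=m_++m_-$, where the two parts are symmetric and antisymmetric under the exchange $A_\omega\leftrightarrow B_\omega$. The substitution $\pi\to\bar\pi$ shows that $\Phi$ is even in the antisymmetric part. We have $D_1+D_2=0$, where

$$D_1=\Phi(m_++m_-)-\Phi(\tilde m_++m_-),\qquad D_2=\Phi(\tilde m_++m_-)-\Phi(\tilde m_++\tilde m_-).$$

If $m_+=\tilde m_+$, then $D_1=0$. Otherwise (14) gives, for some $\omega$ and a constant $c_1\ne0$,

$$D_1=2^{-\rho}z_\omega(c_1+\varepsilon).$$

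Put $u=(m_-+\tilde m_-)/2$ and $w=(m_--\tilde m_-)/2$. By evenness,

$$D_2=\frac12\int_{-1}^1\!\int_{-1}^1D^2\Phi(\tilde m_++\sigma u+\tau w)[u,w]\,d\sigma\,d\tau .$$

This vanishes if $u=0$ or $w=0$. Otherwise let $\mu,\nu$ be the orders of $u,w$. At points $\pi=\frac12+\varepsilon$,

$$F_0''=-8A(1-\rho)2^{-\rho}+\varepsilon,\qquad H'(u;\pi)=z_\mu\big(-4(2-\rho)2^{-\rho}u^A_\mu+\varepsilon\big),$$

and similarly for $w$. By (13), there is a constant $c_2\ne0$ such that

$$D_2=2^{-\rho}z_{\mu+\nu}\Big(c_2\frac{(2-\rho)^2}{1-\rho}+\varepsilon\Big).$$

These two nonzero forms of $D_1$ and $D_2$ could cancel only if $\omega=\mu+\nu$ and $(2-\rho)^2/(1-\rho)$ were constant, which it is not. Hence $m_+=\tilde m_+$, and $u=0$ or $w=0$. This says that $\tilde m$ equals $m$, possibly after exchanging the inputs. □

**Remark 4.1** In particular, within the class of Theorem 4.1, the function $E$ determines the error exponent function $e$ of the two output distributions, up to their order.

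## 5. CHANNELS WITH THREE INPUTS

**Theorem 5.1**

*(a) For every $\delta>0$ there is a $3\times3$ channel with positive entries for which $G$ is not concave in any neighbourhood of $\delta$, and $E$ is not differentiable at some positive rate.*

*(b) There are two inequivalent channels with three inputs, six outputs and positive entries which have the same function $E$, and for which the uniform input is optimal in (2) at every $\delta$.*

**Proof:** (a) For a distribution $V$ on three letters, let $\chi(V)=\sum_kV_k^{1+\delta}$. Let $o$ be the uniform distribution. Take $V(0)=(a,1-a,0)$ with $a$ slightly larger than $1/2$, and put $\chi_0=\chi(V(0))>\chi(o)$. The ray from $V(0)$ through $o$ leaves the simplex near $(0,0,1)$, where $\chi>\chi_0$.

Since $a\ne1/2$, the implicit function theorem gives a $C^1$ curve $V(s)$ of distributions, for small $s\ge0$, with third coordinate $s$ and $\chi(V(s))=\chi_0$. For small $s>0$ put $V^2=V(s)$ and $V^3=V(2s)$. On the ray from their midpoint through $o$ there is, beyond $o$, a positive distribution $V^1$ with $\chi(V^1)=\chi_0$. Thus $o=\sum_jp_jV^j$ for a positive distribution $p$ with $p_2=p_3$. Define

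$$P_{kj}=(V^j_k)^{1+\delta}/\chi_0 .$$

The law (11) is then $p_jV^j_k$, so $p$ is optimal by Lemma 3.1.

Take $h=(0,-1,1)/(p_2s)$. As $s\downarrow0$, the quantities $\mathbb EU^2$ and $\mathbb E[h|Y=k]=3(V^3_k-V^2_k)/s$ stay bounded, while

$$\operatorname{Cov}(U,h)=\frac{J(V^3,o)-J(V^2,o)}s=\log s+O(1).$$

So $\mathcal V(h)<0$ for small $s$. By Lemma 3.1, $G$ is touched from below at $\delta$ by a function with positive second derivative. Hence no line touches $G$ from above at $\delta$, even locally. This proves the first claim.

The function $G$ is bounded, and it is strictly increasing by the power mean inequality. So the supremum in (2) is attained for $R>0$, and the maximizing multipliers tend to infinity as $R\downarrow0$. Their negatives are subgradients of $E$. Consequently $E(R)+\delta R$ attains its minimum at some $R_0>0$. If $E$ were differentiable there, the maximizing multiplier at $R_0$ would be $\delta$. A line of slope $R_0$ would then touch $G$ from above at $\delta$, which is impossible.

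(b) Let the six vectors $(P_{kj})_j$ be the cyclic shifts of $(1,2,3)/13$ and of $(1,2,4)/13$. Define $\tilde P$ in the same way with $(1,4,2)$ in place of $(1,2,4)$. By cyclic symmetry and convexity of $e^{-G(\delta,\cdot)}$, the uniform input is optimal for both channels, and it gives the same value of $G(\delta,p)$.

No outputs can be merged. A permutation of the inputs which preserves the shifts of $(1,2,3)$ is cyclic, so it also preserves the shifts of $(1,2,4)$. Hence the channels are not equivalent. □

Repeating inputs and splitting outputs does not change $G$. Corollary 3.1 and Theorem 5.1(a) therefore give the following classification.

**Corollary 5.1** *$G$ is concave for all channels with $n$ inputs and $m$ outputs if and only if $\min(n,m)\le2$.*
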